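\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Law}{\mathcal{L}_N}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\dTV}{\mathsf{d}_{\rm TV}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1}.}
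\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Statistical Robustness of Kernel Learning Estimators\\ with Nonconvex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xu and Sun \cite{ZXS} showed that the law of a kernel learning estimator is
Lipschitz continuous in the data distribution under the Kantorovich metric, uniformly
in the sample size. For nonconvex costs they assume that a continuous branch of
stationary solutions exists and that it is strongly regular throughout. We remove both
assumptions by allowing a tolerance. We first show that a small, data-dependent random
linear term yields an $\epsilon$-stationary, nearly optimal estimator with robustness
modulus $O(1/(\lambda\epsilon))$, where $\lambda$ is the regularization parameter. The
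bound is dimension-free and requires neither second derivatives nor bounded data. Next,
under the smoothness and compactness conditions of \cite{ZXS}, we construct for all
small $\eta$ an $\eta$-optimal estimator with modulus $O(1/(\eta\sqrt\lambda))$, even
when its laws are compared in total variation. This order is optimal in both parameters
for every smooth nonconvex regression loss. Finally, we prove that neither the
tolerance nor the randomization can be avoided. In particular, for the Welsch, Cauchy
and Tukey losses with a wide enough range of outputs, an exact stationary solution is
robust if and only if $\lambda$ is so large that the problem is strongly convex for
every distribution.
\end{abstract}

\section{Introduction}

A kernel learning estimator is computed from training data which may have been
perturbed, so that they are generated by a distribution $Q$ in place of the true
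distribution $P$. Following Hampel \cite{Ham}, one calls the estimator statistically
robust if its laws $\Law(P)$ and $\Law(Q)$ under samples of size $N$ are close,
uniformly in $N$, whenever $Q$ is close to $P$. For convex costs there is a substantial
theory. Hable and Christmann \cite{HC} prove qualitative robustness of support vector
machines. K\"ohler and Christmann \cite{KC} bound the change of the solution under total
variation perturbations, and Eckstein et al.~\cite{EIT} treat Kantorovich perturbations
in least squares regression. Guo et al.~\cite{GXZ} study robustness of the optimal value.

Many costs designed to resist outliers are nonconvex. The strongest statistical
robustness result that we know for such costs is due to Zhang, Xu and Sun
\cite[Theorem 4.3]{ZXS}. For a compact sample space and a cost with Lipschitz first and
second derivatives, they prove that a stationary solution satisfies
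\begin{equation}\label{eq:robust}
\dK(\Law(P),\Law(Q))\le L\,\dK(P,Q)\qquad\mbox{for all }N,\ P,\ Q,
\end{equation}
where $\dK$ is the Kantorovich metric. They assume that (a) the stationary solution can
be selected continuously over all distributions, and (b) every selected solution is
strongly regular. The constant $L$ comes from a covering argument and is not explicit,
and $\lambda$ must stay away from zero. Conditions (a) and (b) concern the solutions
rather than the data of the problem, and they are verified in \cite{ZXS} only for convex
costs. We ask what can be achieved without them, and make three contributions.

First, we prove \eqref{eq:robust} for costs with a Lipschitz first derivative, without
(a), (b), second derivatives or compactness (Theorem~\ref{thm:C1}). The estimator is the
global minimizer of the regularized empirical risk plus a Gaussian linear term of size
$\epsilon$. It is $\epsilon$-stationary and $O(\epsilon)$-optimal in expectation, and
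$L$ is an explicit multiple of $1/(\lambda\epsilon)$. A variant covers $\lambda=0$. For
fixed $\lambda>0$ the order $1/\epsilon$ is optimal (Theorem~\ref{thm:lower}(i)).

Second, we keep the smoothness and compactness conditions of \cite{ZXS} and drop only
(a) and (b). For small $\eta$ we obtain an $\eta$-optimal estimator with
$L=O(1/(\eta\sqrt\lambda))$, and the left-hand side of \eqref{eq:robust} may be
strengthened to the total variation distance (Theorem~\ref{thm:C2}). A matching lower
bound holds for every smooth nonconvex regression loss (Theorem~\ref{thm:lower}(ii)).

Third, we show that the estimator has to be modified (Theorem~\ref{thm:no}). For the
usual redescending losses and a wide enough range of outputs, exact stationary solutions
satisfy \eqref{eq:robust} only if $\lambda$ makes the problem strongly convex for every
distribution. For these losses, therefore, \cite[Theorem 4.3]{ZXS} does not reach beyond
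convex problems. Below this threshold no deterministic estimator with a small tolerance
satisfies \eqref{eq:robust} either.

Stabilization by a random linear term is an old idea, known as following the perturbed
leader \cite{KV} and as objective perturbation \cite{CMS}. For nonconvex functions, the
stability of the perturbed minimizer was established by Agarwal et al.~\cite{AGH} and
sharpened by Suggala and Netrapalli \cite{SN}, whose estimate is also used in the recent
work \cite{CPT}. That estimate grows polynomially with the dimension, or with an
effective dimension when the feasible set lies in a box with summable edges. It does not
cover a ball in an infinite-dimensional space, and in the span of the data it is not
uniform in $N$. We overcome this by perturbing only the directions in which convexity
can fail. Bounding the expected trace of a Hessian by Gaussian integration by parts is
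an idea of Abernethy et al.~\cite{ALST}. Lemma~\ref{lem:tv} adapts the noise-translation
argument of \cite{CMS} and its version for discrete domains by Neel et al.~\cite{NRVW};
see \cite{RKW} for the role of low rank in that argument. Kumabe and Yoshida \cite{KY}
observed for graph problems that Lipschitz continuity may require both randomization and
approximation.

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:upper} proves the two
robustness theorems, Section~\ref{sec:lower} proves the negative results, and
Section~\ref{sec:end} lists what remains open. The appendix states the classical results
that we use.

\section{Problem statement and preliminaries}\label{sec:prelim}

\subsection{The regularized empirical risk minimization model}

Let $X\subset\R^n$ and $Y\subset\R$ be closed, and equip $Z=X\times Y$ with the
Euclidean norm. Let $\Hk$ be the reproducing kernel Hilbert space of a kernel $k$ on
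$X$, and write $k_x=k(\cdot,x)$, so that $f(x)=\ip{f}{k_x}$. We denote the norm of $\Hk$
by $\|\cdot\|$ as well. Given a cost $c:Z\times\R\to\R_+$ and a finitely supported
distribution $P$ on $Z$, consider
\begin{equation}\label{eq:erm}
\min_{f\in\F}\ R_P^\lambda(f):=\E_P[c(z,f(x))]+\lambda\|f\|^2 ,
\end{equation}
where $\lambda>0$ unless stated otherwise. Derivatives of $c$ in its second argument are
written $c_2'$ and $c_2''$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The set $\F\subset\Hk$ is nonempty, closed and convex. There are positive constants
$\beta,\kappa,C_0,C_1,C_3$ such that $\|f\|\le\beta$ on $\F$ and:
\begin{itemize}
\item[{\rm (K)}] $\|k_x\|\le\kappa$ and $\|k_x-k_{x'}\|\le C_3\|x-x'\|$ for all
$x,x'\in X$;
\item[{\rm (C1)}] $c(z,\cdot)$ is continuously differentiable, and for $z,z'\in Z$ and
$w,w'\in I:=[-\beta\kappa,\beta\kappa]$,
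\[
|c_2'(z,w)|\le C_0,\qquad |c_2'(z,w)-c_2'(z',w')|\le C_1(\|z-z'\|+|w-w'|).
\]
\end{itemize}
\end{assumption}

Unbounded feasible sets are treated in Remark~\ref{rem:ext}. Fix $\rho\in[0,C_1]$ such
that $w\mapsto c(z,w)+\rho w^2/2$ is convex on $I$ for every $z$. The choice $\rho=C_1$
always works, and $\rho=0$ works for convex costs. Put
\[
\nu:=\frac{\rho\kappa^2}{2\lambda},\qquad G:=C_0C_3+\kappa C_1(1+\beta C_3).
\]
Let $T_xh:=\ip{k_x}{h}k_x$ and $\Sigma_P:=\E_P[T_x]$. The operator $\Sigma_P$ is
positive semidefinite, has finite rank, and satisfies $\tr\Sigma_P\le\kappa^2$. We write
$\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $\mathcal N_\F$ for the normal cone of
$\F$, and $\Pi_A$ for the projection onto a closed convex set $A$.

The Kantorovich distance $\dK(P,Q)\in[0,\infty]$ is the infimum of $\E\|z-z'\|$ over
couplings of $P$ and $Q$. The same definition applies to distributions on $\F$. Since
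$\F$ is a bounded Polish space, $\dK$ there equals the largest difference between
integrals of a $1$-Lipschitz function. The total variation distance is
$\dTV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, and $\dK\le2\beta\,\dTV$ on $\F$.

\begin{lemma}\label{lem:basic}
Let $P$ and $Q$ be finitely supported.
\begin{itemize}
\item[(i)] $\|\nabla R_P^\lambda(f)-\nabla R_Q^\lambda(f)\|\le G\,\dK(P,Q)$ for
$\|f\|\le\beta$, and $\|\Sigma_P-\Sigma_Q\|_\HS\le2\kappa C_3\,\dK(P,Q)$.
\item[(ii)] The function $R_P^\lambda(f)-\lambda\|f\|^2+\frac\rho2\|\Sigma_P^{1/2}f\|^2$
is convex on $\F$.
\item[(iii)] For $b,b'\in\Hk$, the functions $R_P^\lambda-\ip b\cdot$ and
$R_Q^\lambda-\ip{b'}\cdot$ attain their minima over $\F$. If $f$ and $f'$ are respective
minimizers and $v=f-f'$, then
\begin{equation}\label{eq:two}
2\lambda\|v\|^2\le\rho\|\Sigma_P^{1/2}v\|^2+\big(G\,\dK(P,Q)+\|b-b'\|\big)\|v\|.
\end{equation}
\end{itemize}
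\end{lemma}

\noindent\textbf{Proof.}
We have $\nabla R_P^\lambda(f)=\E_P[c_2'(z,f(x))k_x]+2\lambda f$ and
$|f(x)-f(x')|\le\beta C_3\|x-x'\|$. Hence $z\mapsto c_2'(z,f(x))k_x$ is $G$-Lipschitz.
Also $\|T_x-T_{x'}\|_\HS\le2\kappa C_3\|x-x'\|$. Integrating against a coupling gives
(i). Part (ii) follows from $\|\Sigma_P^{1/2}f\|^2=\E_P[f(x)^2]$.

In (iii), the objectives are weakly lower semicontinuous, because the cost involves
finitely many evaluations of $f$, and $\F$ is weakly compact. Adding the two first-order
conditions gives
\[
\ip{\nabla R_P^\lambda(f)-\nabla R_P^\lambda(f')}{v}
\le\ip{\nabla R_Q^\lambda(f')-\nabla R_P^\lambda(f')+b-b'}{v}.
\]
Apply (ii) on the left and (i) on the right. \eop

\subsection{Data perturbation and randomized estimators}

Let $P_N$ be the empirical distribution of a sample $\vec z=(z^1,\dots,z^N)$. We measure
the accuracy of $f\in\F$ in problem \eqref{eq:erm} by
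\[
\res_P(f):={\rm dist}\big(0,\nabla R_P^\lambda(f)+\mathcal N_\F(f)\big),\qquad
\gap_P(f):=R_P^\lambda(f)-\min_\F R_P^\lambda .
\]

\begin{definition}
An estimator $\hat f$ is a sequence of Markov kernels $\mu_N(\vec z,\cdot)$ from $Z^N$
to $\F$. It is deterministic if every $\mu_N(\vec z,\cdot)$ is a Dirac measure. Its law
under $P$ is $\Law(P):=\int\mu_N(\vec z,\cdot)\,P^{\otimes N}(d\vec z)$. The estimator is
\begin{itemize}
\item[(i)] $\epsilon$-stationary if $\E[\res_{P_N}(\hat f)\mid\vec z\,]\le\epsilon$ for
every $N$ and every sample;
\item[(ii)] $\eta$-optimal if $\E[\gap_{P_N}(\hat f)\mid\vec z\,]\le\eta$ for every $N$
and every sample;
\item[(iii)] robust with modulus $L<\infty$ if \eqref{eq:robust} holds for all $N$ and
all Borel distributions $P,Q$ on $Z$.
\end{itemize}
\end{definition}

The estimators of \cite{ZXS} are deterministic and $0$-stationary. The next lemma is a
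version of \cite[Lemma 1]{GX} for Markov kernels.

\begin{lemma}\label{lem:lift}
Let $\mathsf d$ be $\dK$ or $\dTV$. Suppose that distributions $\mu_N(\vec z,\cdot)$ on
$\F$ satisfy
\[
\mathsf d\big(\mu_N(\vec z_1,\cdot),\mu_N(\vec z_2,\cdot)\big)
\le\frac LN\sum_{i=1}^N\|z_1^i-z_2^i\|\qquad\mbox{for all }\vec z_1,\vec z_2\in Z^N.
\]
Then $\mu_N$ is a Markov kernel and $\mathsf d(\Law(P),\Law(Q))\le L\,\dK(P,Q)$ for all
$P,Q$.
\end{lemma}

\noindent\textbf{Proof.}
The map $\vec z\mapsto\mu_N(\vec z,\cdot)$ is weakly continuous, hence measurable. Let
$h$ be a $1$-Lipschitz function or an indicator function, according to the metric, and
let $\pi$ be a coupling of $P$ and $Q$. Integration against $\pi^{\otimes N}$ gives
$|\int h\,d\Law(P)-\int h\,d\Law(Q)|\le L\,\E_\pi\|z-z'\|$. Take the infimum over $\pi$
and the supremum over $h$. \eop

\section{Quantitative statistical robustness}\label{sec:upper}

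\subsection{Continuously differentiable cost functions}

By Lemma~\ref{lem:basic}(ii), convexity can fail only in directions where $\Sigma_P$ is
large. We place the noise in those directions. For $\nu\ge1$ and $\epsilon>0$, define
\[
\sigma:=\frac{\epsilon}{\sqrt\nu},\qquad
\varphi(s):=\Big(\sqrt{\frac{\rho s}{2\lambda}}-\frac12\Big)_+,\qquad
S_P:=\sigma\,\varphi(\Sigma_P),
\]
where $\varphi$ acts on the eigenvalues. Let $E\subset\Hk$ be a finite-dimensional
subspace containing $k_x$ for every $(x,y)$ in the support of $P$, and let $\xi$ be a
standard Gaussian vector in $E$. The range of $S_P$ lies in $E$, and the law of $S_P\xi$
does not depend on the choice of $E$. Let $f_P(\xi)$ solve the tilted problem
\begin{equation}\label{eq:tilt}
\min_{f\in\F}\ R_P^\lambda(f)-\ip{S_P\xi}{f}.
\end{equation}
Equivalently, the center of the regularizer is moved from $0$ to $S_P\xi/(2\lambda)$.

\begin{theorem}[Robustness of approximate stationary solutions]\label{thm:C1}
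Let Assumption~\ref{ass:main} hold.
\begin{itemize}
\item[(i)] If $\nu<1$, then the regularized empirical risk minimizer is unique and is
robust with modulus $G/(2\lambda-\rho\kappa^2)$.
\item[(ii)] If $\nu\ge1$ and $0<\epsilon\le\lambda\beta$, then $\hat f:=f_{P_N}(\xi)$ is
almost surely unique, $\epsilon$-stationary and $\beta\epsilon$-optimal. For all $N$ and
all $P,Q$,
\begin{equation}\label{eq:main1}
\dK(\Law(P),\Law(Q))\le\frac{15\,\beta\rho\kappa^2G}{\lambda\epsilon}\,\dK(P,Q).
\end{equation}
\item[(iii)] Let $0<\epsilon\le\beta\rho\kappa^2/2$ and $0\le\lambda\le\epsilon/\beta$.
Compute the estimator of (ii) with $\epsilon/\beta$ in place of $\lambda$. It is
$3\epsilon$-stationary and $2\beta\epsilon$-optimal for the problem with parameter
$\lambda$, and it is robust with modulus $15\beta^2\rho\kappa^2G/\epsilon^2$.
\end{itemize}
\end{theorem}

Part (i) is the standard consequence of strong convexity, and we include it to complete
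the picture. The main assertion is Part (ii). It allows any number of stationary points,
which may be degenerate and may appear or disappear as the distribution changes. Its
constant involves neither $N$ nor $n$ nor the dimension of $\Hk$. The bounds hold for
each $N$ separately, so $\lambda$ and $\epsilon$ may depend on $N$.

For fixed $\xi$, the map $P\mapsto f_P(\xi)$ may jump. The following proposition shows
that it is Lipschitz on average. The proof controls the jumps by the Hessian of the
optimal value, which is a convex function of $\xi$ after a change of sign.

\begin{proposition}[Lipschitz continuity of the tilted solution]\label{prop:lip}
Let $\nu\ge1$ and $0<\epsilon\le\lambda\beta$. Let $P,Q$ be finitely supported, and let
$E$ contain $k_x$ for all points of both supports. Then $f_P(\xi)$ and $f_Q(\xi)$ are
almost surely unique and measurable, and
\[
\E\|f_P(\xi)-f_Q(\xi)\|\le\frac{30\,\nu\beta G}{\epsilon}\,\dK(P,Q).
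\]
\end{proposition}

\noindent\textbf{Proof.}
Put $\delta:=G\,\dK(P,Q)$. For $t\in[0,1]$ let $P_t:=(1-t)P+tQ$ and $S_t:=S_{P_t}$. Then
$\dK(P_s,P_t)\le|s-t|\,\dK(P,Q)$ and $R_{P_t}^\lambda=R_P^\lambda+t\Delta$, where
$\Delta:=R_Q^\lambda-R_P^\lambda$ is $\delta$-Lipschitz on $\F$ by
Lemma~\ref{lem:basic}(i). Let $\gamma$ be the standard Gaussian density on $E$.

\step{1} We first show that
\begin{equation}\label{eq:S}
\|S_t\|_\HS\le\epsilon,\qquad\|S_t-S_s\|_\HS\le\delta|t-s|.
\end{equation}
The first bound holds because $\varphi(s)^2\le\rho s/(2\lambda)$ and
$\tr\Sigma_{P_t}\le\kappa^2$. For the second, note that $\varphi$ is Lipschitz with
constant $\rho/(2\lambda)$. If positive semidefinite operators $A,A'$ on $E$ have
orthonormal eigenbases $(e_i),(e_j')$ with eigenvalues $(a_i),(a_j')$, then
\[
\|\varphi(A)-\varphi(A')\|_\HS^2=\sum_{i,j}(\varphi(a_i)-\varphi(a_j'))^2\ip{e_i}{e_j'}^2
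\le\Big(\frac\rho{2\lambda}\Big)^2\|A-A'\|_\HS^2 .
\]
Thus $\|S_t-S_s\|_\HS\le(\sigma/\lambda)\rho\kappa C_3\,\dK(P_s,P_t)$. Since
$\sigma/\lambda\le\beta$ and $\beta\rho\kappa C_3\le G$, this proves \eqref{eq:S}.

Next, let $f$ and $f'$ minimize $R_{P_t}^\lambda-\ip b\cdot$ and
$R_{P_s}^\lambda-\ip{b'}\cdot$ over $\F$. Put $v=f-f'$,
$B=(\rho\Sigma_{P_t}/(2\lambda))^{1/2}$ and $a=\delta|t-s|+\|b-b'\|$. By \eqref{eq:two},
$\|v\|^2\le\|Bv\|^2+a\|v\|/(2\lambda)$, which implies $\|v\|\le\|Bv\|+a/(2\lambda)$. The
operator $B-S_t/\sigma$ has norm at most $1/2$. Therefore
\begin{equation}\label{eq:star}
\|f-f'\|\le\frac2\sigma\|S_t(f-f')\|+\frac{\delta|t-s|+\|b-b'\|}{\lambda}.
\end{equation}

\step{2} Define
\[
u_t(\xi):=\max_{f\in\F}\ \{\ip{S_t\xi}f-R_{P_t}^\lambda(f)\},\qquad\xi\in E.
\]
This function is convex and $\epsilon\beta$-Lipschitz. So $p_t:=\nabla u_t$ exists on a
Borel set $D_t$ of full measure, and $\|p_t\|\le\epsilon\beta$. If $f$ attains the
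maximum at $\xi$, then $S_tf$ is a subgradient of $u_t$ at $\xi$. For $\xi\in D_t$, every
maximizer therefore satisfies $S_tf=p_t(\xi)$, and \eqref{eq:star} shows that there is
only one. Call it $f_t(\xi)$. By \eqref{eq:star} and \eqref{eq:S},
\[
\|f_t(\xi)-f_t(\xi')\|\le\frac2\sigma\|p_t(\xi)-p_t(\xi')\|+\frac\epsilon\lambda\|\xi-\xi'\|,
\qquad\xi,\xi'\in D_t .
\]
Kirszbraun's theorem (Theorem~\ref{thm:tools}(i)), followed by projection onto $\F$,
gives a $\sqrt2$-Lipschitz map $\Phi_t:E\times E\to\F$ such that
\begin{equation}\label{eq:Phi}
f_t(\xi)=\Phi_t\Big(\frac2\sigma p_t(\xi),\frac\epsilon\lambda\xi\Big),\qquad\xi\in D_t .
\end{equation}
In particular, $f_t$ is measurable.

\step{3} By \eqref{eq:S}, the derivative $\dot S_t$ exists for almost every $t$, and
$\|\dot S_t\|_\HS\le\delta$. Fix such a $t$ and put
\[
q_t(\xi):=\ip{\dot S_t\xi}{f_t(\xi)}-\Delta(f_t(\xi)).
\]
We claim that every compactly supported $C^1$ field $\zeta:E\to E$ with
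$\|\zeta\|\le\gamma$ pointwise satisfies
\begin{equation}\label{eq:BV}
\Big|\int_Eq_t\,\dv\zeta\,d\xi\Big|\le13\,\delta\beta\sqrt\nu .
\end{equation}
Let $u^j$ be the convolution of $u_t$ with a smooth nonnegative mollifier of radius
$1/j$, and let $p^j:=\nabla u^j$. Then $\|p^j\|\le\epsilon\beta$ and $p^j\to p_t$ almost
everywhere. For each $j$ the Hessian of $u^j$ is bounded and positive semidefinite, so
its operator norm is at most its trace $\dv p^j$. Define
\[
f^j(\xi):=\Phi_t\Big(\frac2\sigma p^j(\xi),\frac\epsilon\lambda\xi\Big),\qquad
q^j(\xi):=\ip{\dot S_t\xi}{f^j(\xi)}-\Delta(f^j(\xi)),\qquad
\theta(\xi):=\delta+\|\dot S_t\xi\|.
\]
The functions $q^j$ are locally Lipschitz and locally uniformly bounded. By
\eqref{eq:Phi} they converge to $q_t$ almost everywhere. Estimating difference quotients
gives
\begin{equation}\label{eq:gradq}
\|\nabla q^j\|\le\delta\beta+\sqrt2\,\theta\,\Big(\frac2\sigma\dv p^j+\frac\epsilon\lambda\Big)
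\qquad\mbox{almost everywhere.}
\end{equation}
The function $\theta$ is $\delta$-Lipschitz, and $\E\theta\le(\E\theta^2)^{1/2}\le2\delta$.
Gaussian integration by parts and dominated convergence yield
\[
\E[\theta\,\dv p^j]=\E\big[\theta\ip\xi{p^j}-\ip{\nabla\theta}{p^j}\big]
\longrightarrow\E\big[\theta\ip{S_t\xi}{f_t}-\ip{\nabla\theta}{p_t}\big].
\]
Since $\E\|S_t\xi\|^2\le\epsilon^2$, the Cauchy--Schwarz inequality bounds the limit by
$2\delta\epsilon\beta+\delta\epsilon\beta$. Insert this into \eqref{eq:gradq} and use
$\epsilon/\sigma=\sqrt\nu\ge1$ and $\epsilon/\lambda\le\beta$ to get
\[
\limsup_{j\to\infty}\E\|\nabla q^j\|\le\delta\beta\big(1+6\sqrt2\sqrt\nu+2\sqrt2\big)
\le13\,\delta\beta\sqrt\nu .
\]
Finally, $|\int q^j\dv\zeta\,d\xi|=|\int\ip{\nabla q^j}\zeta\,d\xi|\le\E\|\nabla q^j\|$.
Letting $j\to\infty$ proves \eqref{eq:BV}.

\step{4} For each $\xi$, the function $t\mapsto u_t(\xi)$ is Lipschitz with constant
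$\delta\beta\|\xi\|+\sup_\F|\Delta|$. By Fubini's theorem, for almost every $t$ the
derivative $\partial_tu_t(\xi)$ exists for almost every $\xi$. For $\xi\in D_t$, the
function
\[
s\mapsto u_s(\xi)-\ip{S_s\xi}{f_t(\xi)}+R_{P_s}^\lambda(f_t(\xi))
\]
is nonnegative and vanishes at $s=t$. Hence, for almost every $t$, we have
$\partial_tu_t=q_t$ almost everywhere. For $\zeta$ as in Step 3, \eqref{eq:BV} now gives
\[
\int_E\ip{p_1-p_0}\zeta\,d\xi=-\int_E(u_1-u_0)\dv\zeta\,d\xi
=-\int_0^1\!\!\int_E\partial_tu_t\,\dv\zeta\,d\xi\,dt\le13\,\delta\beta\sqrt\nu .
\]
The supremum of the left-hand side over $\zeta$ is $\E\|p_1-p_0\|$. Observe that
$S_0(f_0-f_1)=p_0-p_1+(S_1-S_0)f_1$. Applying \eqref{eq:star} with $t=0$, $s=1$,
$b=S_0\xi$ and $b'=S_1\xi$, we conclude that
\[
\E\|f_0-f_1\|\le\frac2\sigma\big(13\,\delta\beta\sqrt\nu+\delta\beta\big)+\frac{2\delta}\lambda
\le\frac{28\,\nu\beta\delta}\epsilon+\frac{2\beta\delta}\epsilon
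\le\frac{30\,\nu\beta\delta}\epsilon .
\]
This is the asserted bound. \eop

\noindent\textbf{Proof of Theorem~\ref{thm:C1}.}
The Kantorovich distance between the empirical distributions of $\vec z_1$ and
$\vec z_2$ is at most $N^{-1}\sum_i\|z_1^i-z_2^i\|$. So Lemma~\ref{lem:lift} turns a
Lipschitz bound over finitely supported distributions into \eqref{eq:robust}.

Part (i) follows from \eqref{eq:two} with $b=b'=0$, since
$\|\Sigma_P^{1/2}v\|\le\kappa\|v\|$.

Part (ii). Proposition~\ref{prop:lip} gives \eqref{eq:main1}. Fix the sample and put
$b=S_{P_N}\xi$, so that $\E b=0$ and $\E\|b\|\le\epsilon$. The first-order condition of
\eqref{eq:tilt} gives $\res_{P_N}(\hat f)\le\|b\|$. If $f^*$ minimizes
$R_{P_N}^\lambda$, then $\gap_{P_N}(\hat f)\le\ip b{\hat f-f^*}$, and the right-hand
side has expectation at most $\beta\epsilon$.

Part (iii). Replacing $\lambda$ by $\epsilon/\beta$ changes the gradient on $\F$ by at
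most $2\epsilon$. It raises the objective by an amount in $[0,\beta\epsilon]$. Now apply
Part (ii). \eop

\begin{remark}\label{rem:ext}\rm
(i) \underline{Unbounded feasible sets}. Let $\lambda>0$, let $\F$ be any nonempty
closed convex set, and let (C1) hold on every bounded interval. Suppose that
$M:=\sup_zc(z,f_0(x))+\lambda\|f_0\|^2<\infty$ for some $f_0\in\F$. Choose $\beta$ with
$\lambda\beta^2>M+\beta+\|f_0\|$, and work on $\F\cap\{\|f\|\le\beta\}$. Since $c\ge0$,
this does not change the optimal value. If the tilt satisfies $\|b\|\le1$, comparison
with $f_0$ gives $\|\hat f\|<\beta$, so the residual relative to $\F$ is at most
$\|b\|$. Otherwise the residual is at most
$C_0\kappa+2\lambda\beta\le(C_0\kappa+2\lambda\beta)\|b\|$. Thus Parts (i) and (ii), and
Theorem~\ref{thm:C2} below, apply to $\F$, with the stationarity tolerance multiplied by
a constant.

(ii) \underline{Gross errors}. The proof of Theorem~\ref{thm:C1} uses only the metric
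structure of $Z$. Assumption~\ref{ass:main} remains true for the metric
$\min\{1,\|z-z'\|\}$ if $C_1$ and $C_3$ are replaced by $\max\{C_1,2C_0\}$ and
$\max\{C_3,2\kappa\}$. By Strassen's theorem, the corresponding Kantorovich distance is
at most twice the Prokhorov distance. Hence $\Law$ is also Lipschitz with respect to the
Prokhorov metric, without moment conditions.
\end{remark}

\begin{example}\label{ex:welsch}\rm
Take $Z=\R^n\times\R$, the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2/2}$ and the Welsch
cost $c(z,w)=1-e^{-(w-y)^2/2}$. We may set $\kappa=C_0=C_1=C_3=1$ and $\rho=2e^{-3/2}$.
For $\lambda\le e^{-3/2}$, the modulus in \eqref{eq:main1} is at most
$7\beta(\beta+2)/(\lambda\epsilon)$ in every dimension $n$.
\end{example}

\subsection{Twice continuously differentiable cost functions}

We now add the remaining smoothness and compactness conditions of
\cite[Theorem 4.3]{ZXS}.

\begin{assumption}\label{ass:C2}
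The set $Z$ is compact, $c(z,\cdot)$ is twice continuously differentiable, and
\[
|c_2''(z,w)-c_2''(z',w')|\le C_2(\|z-z'\|+|w-w'|),\qquad z,z'\in Z,\quad w,w'\in I.
\]
\end{assumption}

Put $G_2:=2\kappa C_1C_3+\kappa^2C_2(1+\beta C_3)$. For $\|f\|\le\beta$, the map
$z\mapsto c_2''(z,f(x))T_x$ is $G_2$-Lipschitz in operator norm, by the computation used
for Lemma~\ref{lem:basic}(i).

\begin{theorem}[Robustness in total variation]\label{thm:C2}
Let Assumptions~\ref{ass:main} and~\ref{ass:C2} hold and let $\lambda>0$. There is
$\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, some $\eta$-optimal estimator
satisfies
\begin{equation}\label{eq:main2}
\dTV(\Law(P),\Law(Q))\le\frac{4\beta(G+2\beta G_2)}{\eta}
\Big(1+\kappa\sqrt{\frac\rho\lambda}\Big)\,\dK(P,Q)
\end{equation}
for all $N$ and all $P,Q$. In particular, it is robust with $2\beta$ times this modulus.
\end{theorem}

Compared with Theorem~\ref{thm:C1}(ii), the metric on the left is stronger and
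$\lambda^{-1}$ is improved to $\lambda^{-1/2}$. On the other hand, the accuracy statement
concerns only the optimality gap. The threshold $\eta_0$ depends on the problem,
including $n$ and $\lambda$, but not on $N$, $P$ or $Q$.

The estimator minimizes the empirical objective with an isotropic tilt over a finite set
that does not depend on the data. We need the following lemma. Let $\K_0\subset\Hk$ be
finite, let $\sigma>0$, and let $\xi$ be standard Gaussian in a finite-dimensional
subspace $E\supset\K_0$. For $J:\K_0\to\R$, let $\mu_J$ be the law of the almost surely
unique minimizer of $J(f)-\sigma\ip\xi f$ over $\K_0$. This law does not depend on $E$.

\begin{lemma}\label{lem:tv}
Let $V\subset\Hk$ be a subspace of dimension at most two, and let $\phi:\K_0\to\R$.
Suppose that for each $f\in\K_0$ there is $v_f\in V$ with $\|v_f\|\le a$ and
$\phi(g)\ge\phi(f)+\ip{v_f}{g-f}$ for all $g\in\K_0$. Then
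$\dTV(\mu_J,\mu_{J+\phi})\le2a/\sigma$ for every $J$.
\end{lemma}

\noindent\textbf{Proof.}
We may assume that $a\le\sigma$ and $V\subset E$. Let $A_f$ and $A_f'$ be the sets of
$\xi$ for which $f$ is a minimizer for $J$ and for $J+\phi$, respectively. If
$\xi\in A_f$, then $f$ minimizes both $J-\sigma\ip\xi\cdot$ and $\phi-\ip{v_f}\cdot$,
and hence their sum. Thus $A_f+v_f/\sigma\subset A_f'$. With $\gamma$ the Gaussian
density, the inequality $1-e^{-s}\le s$ gives
\[
\mu_J(\{f\})-\mu_{J+\phi}(\{f\})
\le\int_{A_f}\Big[\gamma(\xi)-\gamma\Big(\xi+\frac{v_f}\sigma\Big)\Big]d\xi
\le\int_{A_f}\Big[\frac a\sigma\|\Pi_V\xi\|+\frac{a^2}{2\sigma^2}\Big]\gamma(\xi)\,d\xi .
\]
The sets $A_f$ partition $E$ up to a null set, and $\E\|\Pi_V\xi\|\le\sqrt2$. Summing
the positive parts over $f$ gives
$\dTV(\mu_J,\mu_{J+\phi})\le\sqrt2\,a/\sigma+a^2/(2\sigma^2)\le2a/\sigma$. \eop

\noindent\textbf{Proof of Theorem~\ref{thm:C2}.}
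We construct the estimator, prove its robustness, and then bound its gap.

\step{1} Let
\[
\K:=\Pi_\F\Big(\frac{C_0}{2\lambda}\,{\rm conv}\{\pm k_x:x\in X\}\Big).
\]
The first-order condition of \eqref{eq:erm} reads
$f=\Pi_\F(-\E_P[c_2'(z,f(x))k_x]/(2\lambda))$. So $\K$ contains every minimizer for
every sample. Since $X\subset\R^n$ is bounded, (K) shows that $\{\pm k_x\}$ has covering
numbers $O(s^{-n})$ at scale $s$. The projection $\Pi_\F$ is nonexpansive. By
Theorem~\ref{thm:tools}(ii), the logarithms of the covering numbers of $\K$ are
therefore $O(s^{-q})$ for some $q<2$. By Theorem~\ref{thm:tools}(iii),
\[
\omega(r):=\sup_{\K_0\subset\K\ {\rm finite}}
\E\max\{\ip\xi{f-g}:f,g\in\K_0,\ \|f-g\|\le r\}
\]
is finite and tends to $0$ as $r\downarrow0$. Fix $r>0$ with $\omega(r)\le\beta$, and put
\[
\alpha:=\frac{\lambda r^2}8,\quad
D:=\beta\Big(1+\kappa\sqrt{\frac\rho\lambda}\Big),\quad
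M:=\sqrt{\omega(2\beta)^2+4\beta^2},\quad
\eta_0:=\frac{4\alpha}{(1+2M/D)^2}.
\]
Given $\eta\le\eta_0$, set $\sigma:=\eta/(2D)$. Let $\K_0\subset\K$ be a finite net of
$\K$ with mesh $\eta/(4C_0\kappa+8\lambda\beta)$. Define $\hat f$ as the minimizer of
$R_{P_N}^\lambda(f)-\sigma\ip\xi f$ over $\K_0$.

\step{2} Replace one sample point $z$ by $z'$, and put $\delta=\|z-z'\|/N$ and
$V={\rm span}\{k_x,k_{x'}\}$. The objective $J=R_{P_N}^\lambda$ becomes $J+\Delta$,
where $\Delta(f)=[c(z',f(x'))-c(z,f(x))]/N$ depends only on $\Pi_Vf$. On the ball of
radius $\beta$ we have $\|\nabla\Delta\|\le G\delta$ and
$\|\nabla^2\Delta\|\le G_2\delta$. Hence
\[
\phi_1(f):=\tfrac12G_2\delta\|\Pi_Vf\|^2\qquad\mbox{and}\qquad\phi_2:=\phi_1+\Delta
\]
are convex on this ball. Their gradients lie in $V$ and have norms at most
$\beta G_2\delta$ and $(G+\beta G_2)\delta$. Since $J+\phi_2=(J+\Delta)+\phi_1$, two
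applications of Lemma~\ref{lem:tv} give
\[
\dTV(\mu_J,\mu_{J+\Delta})\le\frac{2(G+2\beta G_2)}\sigma\,\delta .
\]
Changing the sample points one at a time and using Lemma~\ref{lem:lift}, we obtain
\eqref{eq:main2}.

\step{3} Fix the sample and abbreviate $e=\gap_{P_N}$ and $\Sigma=\Sigma_{P_N}$. The
function $e$ is $(C_0\kappa+2\lambda\beta)$-Lipschitz on $\F$ and vanishes at a point of
$\K$. So some $f^0\in\K_0$ has $e(f^0)\le\eta/4\le\alpha$. Let
$A:=\{f\in\K_0:e(f)\le\alpha\}$. We show that
\begin{equation}\label{eq:width}
U:=\max_{f\in A}\ip\xi{f-f^0}\ge0\qquad\mbox{satisfies}\qquad\E U\le D .
\end{equation}
For $f,g\in A$, Lemma~\ref{lem:basic}(ii) gives
\[
0\le e\Big(\frac{f+g}2\Big)\le\alpha+\frac\rho8\|\Sigma^{1/2}(f-g)\|^2-\frac\lambda4\|f-g\|^2 .
\]
If $\|f-g\|>r$, then $\alpha<\lambda\|f-g\|^2/8$, and consequently
$\|f-g\|^2\le(\rho/\lambda)\|\Sigma^{1/2}(f-g)\|^2$. Let $A'$ be a maximal subset of $A$
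whose points are more than $r$ apart. We may assume that $E$ contains the range of
$\Sigma$. The Sudakov--Fernique inequality (Theorem~\ref{thm:tools}(iv)) yields
\[
\E\max_{f\in A'}\ip\xi f\le\sqrt{\frac\rho\lambda}\;\E\max_{f\in A'}\ip\xi{\Sigma^{1/2}f}
\le\beta\sqrt{\frac\rho\lambda}\;\E\|\Sigma^{1/2}\xi\|\le\beta\kappa\sqrt{\frac\rho\lambda}.
\]
Every point of $A$ is within distance $r$ of $A'$. Since $\omega(r)\le\beta$ and
$\E\ip\xi{f^0}=0$, this proves \eqref{eq:width}.

\step{4} Let $U':=\max_{f,g\in\K_0}\ip\xi{f-g}$. It is nonnegative, has mean at most
$\omega(2\beta)$, and is $2\beta$-Lipschitz in $\xi$. The Gaussian Poincar\'e inequality
gives $\E(U')^2\le M^2$. By the definition of $\hat f$,
\[
e(\hat f)\le\eta/4+\sigma\ip\xi{\hat f-f^0}.
\]
If $\hat f\in A$, this is at most $\eta/4+\sigma U$. Otherwise $e(\hat f)>\alpha$, and so
$e(\hat f)\le e(\hat f)^2/\alpha\le(\eta/4+\sigma U')^2/\alpha$. Therefore
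\[
\E\,e(\hat f)\le\frac\eta4+\sigma D+\frac{(\eta/4+\sigma M)^2}\alpha
=\frac{3\eta}4+\frac{\eta^2}{4\eta_0}\le\eta .
\]
Thus $\hat f$ is $\eta$-optimal. \eop

\section{Limits of statistical robustness}\label{sec:lower}

In this section the cost is a regression loss, $c(z,w)=\ell(w-y)$ with $\ell:\R\to\R_+$.

\subsection{Exact and deterministic estimators}

\begin{theorem}[Necessity of tolerance and randomization]\label{thm:no}
Let $\ell$ be twice continuously differentiable, with $|\ell'|\le C_0$, $\ell''(r)\to0$
as $|r|\to\infty$, and $\rho=-\min\ell''>0$. Suppose that $\|k_{x_0}\|=\kappa$ for some
$x_0\in X$, and let $\F=\{f:\|f\|\le\beta\}$ with $\beta>C_0\kappa/(2\lambda)$. There is
$y_0>0$ such that the following hold whenever $Y\supset[-y_0,y_0]$.
\begin{itemize}
\item[(i)] A robust $0$-stationary estimator, randomized or not, exists if and only if
$\nu<1$.
\item[(ii)] If $\nu>1$, then there is $\epsilon>0$ such that no deterministic
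$\epsilon$-stationary estimator is robust. Indeed, \eqref{eq:robust} fails for each $N$
and each finite $L$.
\end{itemize}
\end{theorem}

The theorem covers the Welsch loss $1-e^{-r^2/2}$, the Cauchy loss $\log(1+r^2)$ and the
Tukey loss $1-(1-r^2)_+^3$. The ball is so large that its stationary points are those of
the unconstrained problem, so Part (i) also holds for $\F=\Hk$. The set $Z$ may be
compact. For the cost and kernel of Example~\ref{ex:welsch} and such $Y$ and $\F$, the
conclusion of \cite[Theorem 4.3]{ZXS} therefore requires $\lambda>e^{-3/2}\approx0.22$.
Theorem~\ref{thm:C1} applies however small $\lambda$ is.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:no}.}
If $\|f\|=\beta$, then
$\ip{\nabla R_P^\lambda(f)}f\ge\beta(2\lambda\beta-C_0\kappa)>0$. It follows that
$\res_P(f)=\|\nabla R_P^\lambda(f)\|$ on all of $\F$. For a probability vector
$\pi=(\pi_0,\dots,\pi_m)$, define
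\[
P_{\pi,y}:=\sum_{j=0}^m\pi_j\delta_{(x_0,y+j)},\qquad
H_\pi(r):=r+\frac{\kappa^2}{2\lambda}\sum_{j=0}^m\pi_j\,\ell'(r-j).
\]
Taking the inner product of the gradient with $k_{x_0}$ gives
\begin{equation}\label{eq:H}
\big|H_\pi(f(x_0)-y)+y\big|\le\frac\kappa{2\lambda}\res_{P_{\pi,y}}(f).
\end{equation}

Part (i). Sufficiency is Theorem~\ref{thm:C1}(i). Let $\nu\ge1$. Since $\ell''$ is
bounded and vanishes at infinity, $\inf_rH_\pi'(r)>0$ when $m$ is large and $\pi$ is
uniform. For $\pi=(1,0,\dots,0)$ the infimum is $1-\nu\le0$. The infimum is continuous
in $\pi$, so it is zero for some $\pi$, which we now fix. As $H_\pi'\to1$ at infinity,
the infimum is attained at some $r^*$. Thus $H_\pi$ is nondecreasing and
$H_\pi'(r^*)=0$. For $0<s\le1$ put
\[
y^+:=-H_\pi(r^*+s)-s^2,\qquad y^-:=-H_\pi(r^*-s)+s^2 .
\]
These numbers are bounded, so $P_{\pi,y^\pm}$ are supported in $Z$ when $y_0$ is large.
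Moreover,
\[
\dK(P_{\pi,y^+},P_{\pi,y^-})\le y^--y^+=o(s)\qquad\mbox{as }s\downarrow0 .
\]
A sample from $P_{\pi,y^\pm}$ has empirical distribution $P_{\hat\pi,y^\pm}$. With
probability tending to one as $N\to\infty$, we have $\sup|H_{\hat\pi}-H_\pi|<s^2$. On
this event, \eqref{eq:H} and the monotonicity of $H_\pi$ show that every stationary
point satisfies $f(x_0)>r^*+s+y^+$ under $P_{\pi,y^+}$, and $f(x_0)<r^*-s+y^-$ under
$P_{\pi,y^-}$. The function $f\mapsto f(x_0)/\kappa$ is bounded and $1$-Lipschitz on
$\F$. Hence every $0$-stationary estimator has
\[
\liminf_{N\to\infty}\dK\big(\Law(P_{\pi,y^+}),\Law(P_{\pi,y^-})\big)
\ge\frac{2s-(y^--y^+)}\kappa .
\]
Letting $s\downarrow0$ rules out every finite modulus.

Part (ii). Let $H=H_\pi$ with $m=0$. Since $\min H'=1-\nu<0$, there are $r_1<r_2$ with
$H(r_1)>H(r_2)$. Choose $\epsilon$ so that $\epsilon':=\kappa\epsilon/(2\lambda)$
satisfies $0<2\epsilon'<H(r_1)-H(r_2)$. Fix $N$, and let $f^y$ be the value of a
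deterministic $\epsilon$-stationary estimator on $N$ copies of $(x_0,y)$. If
\eqref{eq:robust} holds for this $N$, then $r(y):=f^y(x_0)-y$ is continuous. By
\eqref{eq:H},
\[
|H(r(y))+y|\le\epsilon',\qquad\mbox{and hence}\qquad
|r(y)+y|\le\epsilon'+\frac{C_0\kappa^2}{2\lambda}.
\]
For large $y_0$ this gives $r(y_0)<r_1$ and $r(-y_0)>r_2$. By the intermediate value
theorem there are $y_2<y_1$ with $r(y_1)=r_1$ and $r(y_2)=r_2$. Then
$H(r_1)\le-y_1+\epsilon'<-y_2+\epsilon'\le H(r_2)+2\epsilon'$, a contradiction. \eop

\subsection{Lower bounds on the robustness modulus}

\begin{theorem}[Optimality of the rates]\label{thm:lower}
Let $X$ be the unit ball of $\R^n$ and let $k(x,x')=x^Tx'$, so that $\Hk=\R^n$ and
$\kappa=C_3=1$.
\begin{itemize}
\item[(i)] Let $n=1$ and $Y=\F=[-1,1]$, and let $\ell$ be smooth with $\ell(r)=3-r^2/2$
on $[-2,2]$. If $0<\lambda\le1/2$ and $0<\epsilon\le\sqrt{2\lambda}/4$, then every
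robust $\epsilon$-stationary estimator has modulus $L\ge\sqrt{2\lambda}/(8\epsilon)$.
\item[(ii)] Let $\ell$ be any nonconvex loss with a locally Lipschitz second derivative.
There are $c_\ell,\lambda_\ell>0$ and a compact interval $Y$, depending only on $\ell$,
with the following property. For each $\lambda\in(0,\lambda_\ell]$ there are $n$ and a
polytope $\F$ in the unit ball such that, for all $0<\eta\le\lambda/512$, every robust
$\eta$-optimal estimator has modulus
\[
L\ge\frac{c_\ell}{\eta\sqrt\lambda}.
\]
\end{itemize}
\end{theorem}

In Part (ii), Assumptions~\ref{ass:main} and~\ref{ass:C2} hold with $\beta=1$ and with
$C_0,C_1,C_2,\rho$ depending only on $\ell$. So the optimal modulus of these problems is
of exact order $1/(\eta\sqrt\lambda)$ for small $\eta$, and neither exponent in the
dimension-free bound \eqref{eq:main2} can be improved. The proof combines a greedy
binary code with the averaging argument of Assouad's lemma; see \cite[Chapter 2]{Tsy}.

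\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Part (i). Put $x_0=\sqrt{2\lambda}$ and $P^\pm=\delta_{(x_0,\pm4\epsilon/x_0)}$. On $\F$
we have $R_{P^\pm}^\lambda(f)={\rm const}\pm4\epsilon f$. The residual equals
$4\epsilon$ unless $f=\mp1$. So $\hat f=\mp1$ with probability at least $3/4$ under
$P^\pm$, and the two means of $\hat f$ differ by at least $1$. Since
$\dK(P^+,P^-)=8\epsilon/x_0$, the bound follows.

Part (ii). We proceed in three steps.

\step{1} Choose $r_0$ with $\ell''(r_0)<0$, and put
$\psi(u):=[\ell(r_0+u)+\ell(r_0-u)]/2$. The function $\psi$ is even, and there are $a>0$
and $u_0\in(0,1]$ with $\psi''\le-a$ on $[-u_0,u_0]$. Let $Y:=[-r_0-1,-r_0+1]$ and
\[
n:=\Big\lfloor\frac a{4\lambda}\Big\rfloor,\qquad h:=\frac1{\sqrt n},\qquad
t:=\frac{8\eta}{ah}.
\]
Take $\lambda_\ell$ so small that $n\ge a/(8\lambda)$ and $h\le u_0/2$. Note that
\begin{equation}\label{eq:small}
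\frac th=\frac{8n\eta}a\le\frac{2\eta}\lambda\le\frac1{256}.
\end{equation}
Let $d_H$ be the Hamming distance. Choose a maximal set $\mathcal C\subset\{-1,1\}^n$
whose points are at Hamming distance at least $n/4$ from each other. By maximality,
every $s\in\{-1,1\}^n$ is within Hamming distance $n/4$ of $\mathcal C$. The points of
$h\mathcal C$ have norm one, and their mutual Euclidean distances are at least one. Set
$\F:={\rm conv}(h\mathcal C)$. With $e_1,\dots,e_n$ the standard basis, define
\[
P_s:=\frac1{2n}\sum_{j=1}^n\big(\delta_{(e_j,\,-r_0-ts_j)}+\delta_{(-e_j,\,-r_0+ts_j)}\big),
\qquad s\in\{-1,1\}^n .
\]
Then
\[
R_{P_s}^\lambda(f)=\frac1n\sum_{j=1}^n\psi(f_j+ts_j)+\lambda\|f\|^2 .
\]
On $\F$ we have $|f_j+ts_j|\le2h\le u_0$. So the eigenvalues of the Hessian are at most
$2\lambda-a/n\le-a/(2n)$.

\step{2} Let $\hat f$ be $\eta$-optimal. The finitely many distributions $P_s$ have
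finite support, so we can choose $N$ with
$\E\sup_\F|R_{P_N}^\lambda-R_{P_s}^\lambda|\le\eta/2$ under each of them. Then
$\E_s\gap_{P_s}(\hat f)\le2\eta$, where the subscript $s$ indicates sampling from $P_s$.

Round $\hat f$ to a random point $h\hat v$, with $\hat v\in\mathcal C$, such that
$\E[h\hat v\mid\hat f]=\hat f$. For instance, use barycentric coordinates in a
triangulation of $\F$. Strong concavity gives
\[
\E_s\gap_{P_s}(h\hat v)+\frac a{4n}\,\E_s\|h\hat v-\hat f\|^2\le2\eta .
\]
In particular, $\E_s\|h\hat v-\hat f\|\le1/16$ by \eqref{eq:small}. For
$v\in\mathcal C$ we have $R_{P_s}^\lambda(hv)=\psi(h+t)+\lambda+\Gamma\,d_H(v,s)/n$,
where
\[
\Gamma:=\psi(h-t)-\psi(h+t)\ge\int_{h-t}^{h+t}au\,du=16\eta .
\]
Thus $\gap_{P_s}(hv)\ge\Gamma\,(d_H(v,s)/n-1/4)$, and so
\[
\frac1n\sum_{j=1}^n{\rm Prob}_s(\hat v_j\ne s_j)\le\frac14+\frac{2\eta}\Gamma\le\frac38
\qquad\mbox{for every }s.
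\]

\step{3} Average the last inequality over $s$. We find an index $j$ and vectors $s,s'$
differing only in coordinate $j$ such that
\[
{\rm Prob}_s(\hat v_j\ne s_j)+{\rm Prob}_{s'}(\hat v_j\ne s_j')\le\frac34 .
\]
The two laws of $h\hat v$ are therefore at total variation distance at least $1/4$. They
are supported on a $1$-separated set, so their Kantorovich distance is also at least
$1/4$. By the triangle inequality,
\[
\dK(\Law(P_s),\Law(P_{s'}))\ge\frac14-\frac2{16}=\frac18,\qquad\mbox{whereas}\qquad
\dK(P_s,P_{s'})\le\frac{2t}n=\frac{16\eta}{a\sqrt n}.
\]
Hence $L\ge a\sqrt n/(128\eta)$. The claim follows with
$c_\ell=a^{3/2}/(128\sqrt8)$. \eop

\section{Concluding remarks}\label{sec:end}

A Lipschitz bound on the law of a kernel learning estimator, uniform in the sample size,
needs neither convexity, nor strong regularity, nor a continuous branch of solutions. In
general it does need a tolerance and randomization. For the standard redescending losses
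we have identified the value of $\lambda$ at which a tolerance becomes necessary. For
small optimality tolerances we have determined the order of the best dimension-free
modulus.

Some questions remain open. For $\epsilon$-stationary estimators we have not determined
the optimal dependence on $\lambda$, nor whether the order $\epsilon^{-2}$ at
$\lambda=0$ is optimal. The examples in Theorem~\ref{thm:lower}(ii) have input dimension
of order $1/\lambda$, so better rates may hold for a fixed smooth kernel in a fixed
dimension. Finally, both estimators are defined by global minimization, and we make no
claim about computing them efficiently.

\appendix
\section{Classical results used in the proofs}

For a subset $A$ of a Hilbert space, let $\mathsf N(A,s)$ be the least number of balls
of radius $s$ that cover $A$. Below, $\xi$ is a standard Gaussian vector in a
finite-dimensional subspace containing the vectors concerned.

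\begin{theorem}\label{thm:tools}
The following statements hold in real Hilbert spaces.
\begin{itemize}
\item[(i)] {\rm(Kirszbraun; see \cite[Chapter 1]{BL}.)} A Lipschitz map from a subset of
a Hilbert space into a Hilbert space extends to the whole space with the same constant.
\item[(ii)] {\rm(Dudley \cite{Dud}; see also \cite[Theorem 2.6.9]{VW}.)} If
$\mathsf N(A,s)=O(s^{-n})$ as $s\downarrow0$, then
$\log\mathsf N({\rm conv}A,s)=O(s^{-q})$ for every $q>2n/(n+2)$.
\item[(iii)] {\rm(Dudley; see \cite[Corollary 2.2.8]{VW}.)} There is a universal
constant $C$ such that, for every finite $A_0\subset A$ and every $r>0$,
\[
\E\max\{\ip\xi{f-g}:f,g\in A_0,\ \|f-g\|\le r\}\le C\int_0^r\sqrt{\log\mathsf N(A,s)}\,ds .
\]
\item[(iv)] {\rm(Sudakov--Fernique; see \cite[Theorem 7.2.11]{Ver}.)} If finite families
$(f_i)$ and $(g_i)$ satisfy $\|f_i-f_j\|\le\|g_i-g_j\|$ for all $i,j$, then
$\E\max_i\ip\xi{f_i}\le\E\max_i\ip\xi{g_i}$.
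\end{itemize}
\end{theorem}

\begin{thebibliography}{99}

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari, Online linear optimization
via smoothing, \emph{Proc. COLT}, 2014.

\bibitem{AGH} N.~Agarwal, A.~Gonen and E.~Hazan, Learning in non-convex games with an
optimization oracle, \emph{Proc. COLT}, 2019.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss, \emph{Geometric Nonlinear Functional
Analysis}, American Mathematical Society, 2000.

\bibitem{CPT} M.~Charikar, C.~Pabbaraju and A.~Tewari, From non-convex to strongly
convex: curvature-adaptive FTPL for online optimization, arXiv:2606.02948, 2026.

\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni and A.~D.~Sarwate, Differentially private
empirical risk minimization, \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem{Dud} R.~M.~Dudley, Universal Donsker classes and metric entropy,
\emph{Ann. Probab.} 15, 1987.

\bibitem{EIT} S.~Eckstein, A.~Iske and M.~Trabs, Dimensionality reduction and
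Wasserstein stability for kernel regression, \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{GX} S.~Guo and H.~Xu, Statistical robustness in utility preference robust
optimization models, \emph{Math. Program.} 190, 2021.

\bibitem{GXZ} S.~Guo, H.~Xu and L.~Zhang, Statistical robustness of empirical risks in
machine learning, \emph{J. Mach. Learn. Res.} 24(125), 2023.

\bibitem{HC} R.~Hable and A.~Christmann, On qualitative robustness of support vector
machines, \emph{J. Multivariate Anal.} 102, 2011.

\bibitem{Ham} F.~R.~Hampel, A general qualitative definition of robustness,
\emph{Ann. Math. Statist.} 42, 1971.

\bibitem{KV} A.~Kalai and S.~Vempala, Efficient algorithms for online decision problems,
\emph{J. Comput. System Sci.} 71, 2005.

\bibitem{KC} H.~K\"ohler and A.~Christmann, Total stability of SVMs and localized SVMs,
\emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{KY} S.~Kumabe and Y.~Yoshida, Lipschitz continuous algorithms for graph
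problems, \emph{Proc. FOCS}, 2023; arXiv:2211.04674.

\bibitem{NRVW} S.~Neel, A.~Roth, G.~Vietri and Z.~S.~Wu, Oracle efficient private
non-convex optimization, \emph{Proc. ICML}, 2020; arXiv:1909.01783.

\bibitem{RKW} R.~Redberg, A.~Koskela and Y.-X.~Wang, Improving the privacy and
practicality of objective perturbation for differentially private linear learners,
\emph{Proc. NeurIPS}, 2023; arXiv:2401.00583.

\bibitem{SN} A.~S.~Suggala and P.~Netrapalli, Online non-convex learning: following the
perturbed leader is optimal, \emph{Proc. ALT}, 2020; arXiv:1903.08110.

\bibitem{Tsy} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation},
Springer, 2009.

\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical
Processes}, Springer, 1996.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University
Press, 2018.

\bibitem{ZXS} S.~Zhang, H.~Xu and H.~Sun, Statistical robustness of kernel learning
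estimator with respect to data perturbation, arXiv:2406.10555, 2024.

\end{thebibliography}
\end{document}
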